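\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Analysis of Generalized Linear Bandits\\ with Heavy-tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits generalized linear bandits in which the rewards have only a bounded moment of order $1+\epsilon$, with $\epsilon\in(0,1]$. Xue, Wang, Wan, Yi and Zhang (2023) showed that CRTM, an online Newton method run on truncated rewards, has regret $\widetilde O(dT^{\frac1{1+\epsilon}})$ in dimension $d$ over $T$ rounds. We give a short proof of their confidence region and regret bound, for the same algorithm and the same parameters. The proof follows the square root of a shifted squared estimation error. One scalar inequality turns this quantity into an exponential supermartingale, and Ville's inequality gives the confidence region in all rounds at once, with smaller constants. No induction, bias--variance decomposition, Bernstein inequality or union bound is needed. We also give a short proof of the guarantees for their second algorithm, CRMM, which uses medians.
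\end{abstract}

\section{Introduction}

In a bandit problem, an agent repeatedly chooses an arm and sees only the reward of that arm, so it has to weigh learning against earning. Generalized linear bandits (GLB) model the case where arms are described by feature vectors \citep{Filippi}. In round $t$ the agent picks $\x_t$ from a set $\D_t\subset\R^d$, and its reward $y_t$ has conditional mean $\mu(\x_t^\top\bt_*)$. The link function $\mu$ is known and the vector $\bt_*$ is not. Writing $\tilde\x_t$ for a best arm in $\D_t$, the regret is
\[
R(T)=\sum_{t=1}^T\left(\mu(\tilde\x_t^\top\bt_*)-\mu(\x_t^\top\bt_*)\right).
\]

When only the $(1+\epsilon)$-th moment of the rewards is bounded, one extreme observation can spoil an estimate of $\bt_*$. \citet{Xue} handle this by processing each reward before passing it to an online Newton step (ONS). Their algorithm CRTM discards large rewards, and their algorithm CRMM, intended for symmetric noise, takes the median of repeated plays. Both have regret $\widetilde O(dT^{\frac1{1+\epsilon}})$ without storing the history.

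The heart of their work is the confidence region of CRTM. The difficulty is a circularity: the noise enters the recursion for the squared error multiplied by the error itself, so a concentration inequality seems to require the bound that one is trying to prove. \citet{Xue} resolve this by induction on the confidence event. We observe that the circularity disappears on taking a square root, since this divides the noise term by the size of the error. Our contributions are the following.
\begin{itemize}
\item We prove the confidence region and the regret bound of CRTM from a single supermartingale (Theorems~\ref{thm:1} and~\ref{thm:2}). Table~\ref{tab} compares the two proofs.
\item We prove the confidence region and the regret bound of CRMM from the same ONS recursion (Theorems~\ref{thm:3} and~\ref{thm:4}), without estimating any moment of the median.
\item Both confidence bounds are sharper than the original ones, and so permit smaller confidence regions.
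\end{itemize}
The algorithms and the regret rates in these four theorems are due to \citet{Xue}, whose numbering we keep.

\begin{table}[t]
\centering
\caption{Ingredients in the proof of the confidence region of CRTM.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{Xue} & This paper\\
\midrule
Concentration inequality & Bernstein, twice & Ville, once\\
Separate bias and variance estimates & yes & no\\
Induction on the confidence event & yes & no\\
Implicit inequality for the radius & yes & no\\
Union bound over rounds & yes & no\\
Leading constant in the squared radius & 224 & 100\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

This section describes the closest analyses and the origin of the ideas we use. For a positive definite matrix $\mathbf A$ we write $\norm{\x}_{\mathbf A}^2=\x^\top\mathbf A\x$.

\subsection{Generalized Linear Bandits}

\citet{Filippi} obtained $\widetilde O(d\sqrt T)$ regret for bounded rewards by refitting an estimator to the whole history. \citet{Zhang} replaced the refitting, for the logistic link, by a variant of the ONS method of \citet{Hazan}, and \citet{Jun} treated general links. The deterministic steps of our proof are standard in this literature. They are the ONS recursion, the elliptical potential bound and the optimism argument; for the last two see \citet{Abbasi}. We include their proofs as Lemmas~\ref{lem:ons}, \ref{lem:pot} and~\ref{lem:reg}.

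\subsection{Bandit Learning with Heavy-tailed Rewards}

\citet{Bubeck} brought truncation and median-based estimators to multi-armed bandits. \citet{Medina} carried them to linear bandits, where \citet{Shao} reached regret $\widetilde O(dT^{\frac1{1+\epsilon}})$. For a fixed arm set and $\epsilon<1$, \citet{Tajdini} have since improved the dependence on $d$. \citet{Zhong} showed that medians convert symmetric heavy-tailed noise into light-tailed noise, which is the principle behind our proof for CRMM.

After \citet{Xue}, one-pass algorithms based on the Huber loss were developed for linear bandits \citep{WangJ,Tani} and for GLB \citep{Zheng}. They have further guarantees, such as adaptation to the central moment of each round, which we do not address. Their analyses remain recursive. \citet{WangJ} and \citet{Zheng} weight each observation using the previous confidence radius, and \citet{Tani} verify the radius by induction.

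\subsection{Concentration under Heavy Tails}

The closest way of avoiding such an induction that we know is due to \citet{Liu}, for clipped stochastic gradient descent. They normalize by the running maximum of the distance to the optimum, bounded below by a constant, and estimate the bias and the centered part of the clipping error separately. \citet{Nguyen} study clipped methods through a tailored supermartingale. Exponentiating a norm rather than its square is the method of \citet{Pinelis}, which \citet{Whitehouse} apply to truncated means, again with a separate bias estimate.

Our Lemma~\ref{lem:scalar} is modeled on the inequality $e^{\psi(z)}\le1+z+z^2/2$ for the influence function of \citet{Catoni}; see \citet{Chen} for lower moments and \citet{WangH} for the supermartingale form. What we add is a potential for ONS whose increment fits one such inequality. The truncation bias, the martingale term and the squared gradient are then controlled together.

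\section{Algorithms}

We now fix the model, recall the two algorithms of \citet{Xue} and state their guarantees. Complete proofs are in Appendices~\ref{app:1}--\ref{app:4}.

\subsection{Learning Model}

Let $\Gf_{t-1}$ be the $\sigma$-field of everything that precedes the feedback of round $t$, including $\D_t$ and $\x_t$, and let $\E_t=\E[\,\cdot\mid\Gf_{t-1}]$. After the last round the filtration contains the whole history. The only property of the generalized linear model that we use is
\begin{equation}\label{eq:mean}
\E_t[y_t]=\mu_t,\qquad\text{where }\mu_t=\mu(\x_t^\top\bt_*).
\end{equation}

\begin{assume}\label{ass:1}
Every arm has $\norm{\x}_2\le1$, and $\norm{\bt_*}_2\le S$ for a known $S$.
\end{assume}
\begin{assume}\label{ass:2}
On $[-S,S]$ the function $\mu$ is $L$-Lipschitz. On $(-S,S)$ it is continuously differentiable, with $\mu'\ge\kappa>0$ and $|\mu|\le U$.
\end{assume}

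These assumptions are in force throughout. Given $\delta\in(0,1)$, put
\[
\lambda=\max\{1,\kappa/2\},\qquad \iota=\ln\frac{4T}{\delta}\ge1,\qquad H_t=\frac{4d}{\kappa}\ln\left(1+\frac{\kappa t}{2\lambda d}\right).
\]
The $O(\cdot)$ notation displays the dependence on $d$ and $T$ only.

Both algorithms start from $\hat\bt_1=\bm0$ and $\V_1=\lambda\mathbf I_d$, and perform three steps in round $t$.
\begin{enumerate}
\item Form $\Cr_t=\{\bt\in\R^d:\norm{\bt-\hat\bt_t}_{\V_t}^2\le\gamma_t\}$ and choose $(\x_t,\tilde\bt_t)\in\argmax_{\x\in\D_t,\,\bt\in\Cr_t}\x^\top\bt$.
\item Play $\x_t$, compute a processed reward $w_t$, and set $g_t=\mu(\x_t^\top\hat\bt_t)-w_t$.
\item Set $\V_{t+1}=\V_t+\frac\kappa2\x_t\x_t^\top$ and
\begin{equation}\label{eq:ons}
\hat\bt_{t+1}=\argmin_{\norm{\bt}_2\le S}\ \tfrac12\norm{\bt-\hat\bt_t}_{\V_{t+1}}^2+g_t\,\x_t^\top(\bt-\hat\bt_t).
\end{equation}
\end{enumerate}
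They differ in the choice of $w_t$ and $\gamma_t$. We write $\beta_t=\norm{\x_t}_{\V_t^{-1}}$.

\subsection{Truncation}

Suppose that, for some $\epsilon\in(0,1]$ and $u>0$,
\begin{equation}\label{eq:moment}
\E_t\left[|y_t|^{1+\epsilon}\right]\le u .
\end{equation}
CRTM (Confidence Region with Truncated Mean) runs for $T$ rounds with
\[
w_t=y_t\,\I_{\beta_t|y_t|\le\Gamma},\qquad
\Gamma=(u/\iota)^{\frac1{1+\epsilon}}H_T^{\frac12}\,T^{\frac{1-\epsilon}{2(1+\epsilon)}},\qquad
\gamma_t=\gamma=224\,\iota^2\Gamma^2+2\lambda S^2+12U^2H_T .
\]
Since $\iota^2\Gamma^2=u^{\frac2{1+\epsilon}}\iota^{\frac{2\epsilon}{1+\epsilon}}T^{\frac{1-\epsilon}{1+\epsilon}}H_T$, these are exactly the parameters in Algorithm~1 and Theorem~1 of \citet{Xue}.

\begin{thm}\label{thm:1}
Assume \eqref{eq:mean} and \eqref{eq:moment}. With probability at least $1-e^{-\iota}\ge1-\delta$, the estimators of CRTM satisfy, for all $0\le t\le T$,
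\[
\norm{\bt_*-\hat\bt_{t+1}}_{\V_{t+1}}^2\le100\,\iota^2\Gamma^2+2\lambda S^2+4U^2H_T\le\gamma .
\]
\end{thm}

Optimism converts this into a regret bound.

\begin{thm}\label{thm:2}
Assume \eqref{eq:mean} and \eqref{eq:moment}. With probability at least $1-\delta$, CRTM has
\[
R(T)\le2L\sqrt{\gamma TH_T}=O\left(d(\log T)^{\frac{1+2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\right).
\]
\end{thm}

\noindent\textbf{Remark:} The proof of Theorem~\ref{thm:1} gives failure probability $e^{-\iota}$ for any $\iota\ge1$. One may therefore run CRTM with $\iota=\ln(e/\delta)$. For fixed $\delta$ the regret then improves to $O(dT^{\frac1{1+\epsilon}}\log T)$.

\subsection{Mean of Medians}

CRMM (Confidence Region with Mean of Medians) works with a fixed arm set. It runs for $T_0=\lfloor T/r\rfloor$ rounds, where $r=\lceil16\iota\rceil$. In round $t$ it plays $\x_t$ a total of $r$ times, and $w_t$ is the median of the rewards $\mu_t+\eta_t^1,\dots,\mu_t+\eta_t^r$. For even $r$, the median is the average of the two middle values. The fewer than $r$ plays left at the end are arbitrary, and $R(T)$ counts all $T$ plays.

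As in the analysis of \citet{Xue}, the plays within a round are independent. Precisely, given $\Gf_{t-1}$,
\begin{equation}\label{eq:sym}
\eta_t^1,\dots,\eta_t^r\text{ are independent and symmetric about }0,\qquad \E_t\left[|\eta_t^i|^{1+\epsilon}\right]\le v,
\end{equation}
for some $\epsilon\in(0,1]$ and $v>0$. Let $C=(4v)^{\frac1{1+\epsilon}}$ and $\rho=2C\iota+2C^{-\epsilon}rv$. The algorithm uses $\gamma_1=\lambda S^2$ and, for $t\ge1$,
\[
\gamma_{t+1}=\left(4U^2+C\rho\,t^{\frac{1-\epsilon}{1+\epsilon}}\right)H_t+\lambda S^2+\frac{2\rho^2}{\kappa}\,t^{\frac{1-\epsilon}{1+\epsilon}} .
\]

\begin{thm}\label{thm:3}
Assume \eqref{eq:sym}. Then $\bt_*\in\Cr_1$, and with probability at least $1-2\delta$ the estimators of CRMM satisfy, for all $1\le t\le T_0$,
\[
\norm{\bt_*-\hat\bt_{t+1}}_{\V_{t+1}}^2\le(4U^2+C^2)H_t+\lambda S^2+\frac{2C^2\iota}{\kappa}\le\gamma_{t+1}.
\]
\end{thm}

\begin{thm}\label{thm:4}
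Assume \eqref{eq:sym}. With probability at least $1-2\delta$, CRMM has
\[
R(T)=O\left(d(\log T)^{\frac32+\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\right).
\]
\end{thm}

\noindent\textbf{Remark:} The middle expression in Theorem~\ref{thm:3} grows only logarithmically in $t$, and its proof does not depend on how the arms are chosen. If it is used in place of $\gamma_{t+1}$, inequality \eqref{eq:regmm} below gives regret $O(d(\log T)^{3/2}\sqrt T)$ for every $\epsilon\in(0,1]$. That symmetric noise allows a $\sqrt T$ rate is known from \citet{Zhong}.

\section{Conclusion and Future Work}

The confidence region of CRTM follows from the ONS recursion, the concavity of the square root and one scalar inequality. For CRMM, the same recursion and the symmetry of the median suffice. Our argument for CRTM uses a raw moment of the reward, as the algorithm does. It would be interesting to know whether a square-root potential also shortens the analysis of the Huber-type algorithms, whose bounds depend on central moments.

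\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

The first subsection records two deterministic facts shared by both algorithms. The second contains the probabilistic argument. Its only external tool is the inequality of \citet{Ville}: a nonnegative supermartingale $M_0,\dots,M_n$ with $M_0=1$ satisfies $\Pr\{\max_tM_t\ge e^a\}\le e^{-a}$ for every $a>0$.

\subsection{General Upper Bound of ONS}

Write
\[
D_t=\norm{\hat\bt_t-\bt_*}_{\V_t}^2,\qquad \alpha_t=\x_t^\top(\hat\bt_t-\bt_*),\qquad b_t=\norm{\x_t}_{\V_{t+1}^{-1}}\le\beta_t .
\]
Then $D_1\le\lambda S^2$, and $|\alpha_t|\le\beta_t\sqrt{D_t}$ by the Cauchy--Schwarz inequality. The variables $D_t$, $\alpha_t$ and $\beta_t$ are $\Gf_{t-1}$-measurable.

\begin{lem}\label{lem:ons}
For any processed reward $w_t$, we have $D_{t+1}\le D_t+2\alpha_t(w_t-\mu_t)-\kappa\alpha_t^2+b_t^2g_t^2$.
\end{lem}
\begin{proof}
The update \eqref{eq:ons} projects $\hat\bt_t-g_t\V_{t+1}^{-1}\x_t$, in the norm $\norm{\cdot}_{\V_{t+1}}$, onto a closed convex set containing $\bt_*$. This does not increase the distance to $\bt_*$, so
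\[
D_{t+1}\le\norm{\hat\bt_t-\bt_*-g_t\V_{t+1}^{-1}\x_t}_{\V_{t+1}}^2=D_t+\tfrac\kappa2\alpha_t^2-2\alpha_tg_t+b_t^2g_t^2 .
\]
By Assumption~\ref{ass:2}, $\alpha_t(\mu(\x_t^\top\hat\bt_t)-\mu_t)\ge\kappa\alpha_t^2$. Hence $-2\alpha_tg_t\le2\alpha_t(w_t-\mu_t)-2\kappa\alpha_t^2$.
\end{proof}

\begin{lem}\label{lem:pot}
For every $t$, we have $\sum_{\tau\le t}\beta_\tau^2\le H_t$ and $\sum_{\tau\le t}b_\tau^2\le H_t/2$.
\end{lem}
\begin{proof}
Let $q_\tau=\frac\kappa2\beta_\tau^2\le\frac{\kappa}{2\lambda}\le1$. The rank-one update formulas give $\det\V_{\tau+1}=(1+q_\tau)\det\V_\tau$ and $\frac\kappa2b_\tau^2=\frac{q_\tau}{1+q_\tau}$. By the AM--GM inequality for the eigenvalues of $\V_{t+1}$,
\[
\sum_{\tau\le t}\ln(1+q_\tau)=\ln\frac{\det\V_{t+1}}{\lambda^d}\le d\ln\frac{\operatorname{tr}\V_{t+1}}{\lambda d}\le\frac\kappa4H_t .
\]
Both claims follow, since $\frac q2\le\frac q{1+q}\le\ln(1+q)$ for $q\in[0,1]$.
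\end{proof}

\subsection{Truncated Upper Bound of CRTM}

All that we need to know about truncation is the following inequality.

\begin{lem}\label{lem:scalar}
For $c\in[-1,1]$, $\epsilon\in(0,1]$ and $z\in\R$,
\[
\exp\left((cz+z^2)\,\I_{|z|\le1}\right)\le1+cz+6|z|^{1+\epsilon}.
\]
\end{lem}
\begin{proof}
If $|z|>1$, the left side is $1$ and $|cz|\le|z|^{1+\epsilon}$. If $|z|\le1$, then $|cz+z^2|\le2|z|$, so the left side is at most
\[
1+cz+z^2+z^2\sum_{k\ge2}\frac{2^k}{k!}=1+cz+(e^2-2)z^2\le1+cz+6|z|^{1+\epsilon}.\qedhere
\]
\end{proof}

For $1\le t\le T+1$, define the potential
\[
\Phi_t=\Big(D_t+\Gamma^2+2U^2\Big(H_T-\sum_{\tau<t}\beta_\tau^2\Big)\Big)^{1/2}.
\]
It is $\Gf_{t-1}$-measurable, and $\Phi_t\ge\max\{\sqrt{D_t},\Gamma\}$ by Lemma~\ref{lem:pot}. Since $b_t^2g_t^2\le2U^2\beta_t^2+2\beta_t^2w_t^2$, Lemma~\ref{lem:ons} gives $\Phi_{t+1}^2-\Phi_t^2\le2\alpha_t(w_t-\mu_t)+2\beta_t^2w_t^2$. By concavity of the square root,
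\begin{equation}\label{eq:sqrt}
\Phi_{t+1}-\Phi_t\le\frac{\Phi_{t+1}^2-\Phi_t^2}{2\Phi_t}\le\frac{\alpha_t}{\Phi_t}(w_t-\mu_t)+\frac{\beta_t^2w_t^2}{\Gamma}.
\end{equation}
However large the error is, $|\alpha_t|\le\beta_t\Phi_t$. Thus $\alpha_t/\Phi_t=c_t\beta_t$ for a $\Gf_{t-1}$-measurable $c_t\in[-1,1]$. Put $z_t=\beta_ty_t/\Gamma$. Then $\beta_tw_t/\Gamma=z_t\I_{|z_t|\le1}$, and $\beta_t\mu_t/\Gamma=\E_t[z_t]$ by \eqref{eq:mean}. So \eqref{eq:sqrt} reads
\[
\frac{\Phi_{t+1}-\Phi_t}{\Gamma}\le(c_tz_t+z_t^2)\,\I_{|z_t|\le1}-c_t\E_t[z_t].
\]
Lemma~\ref{lem:scalar}, the bound $1+s\le e^s$ and \eqref{eq:moment} now yield
\[
\E_t\left[e^{(\Phi_{t+1}-\Phi_t)/\Gamma}\right]\le e^{-c_t\E_t[z_t]}\left(1+c_t\E_t[z_t]+6\,\E_t\left[|z_t|^{1+\epsilon}\right]\right)\le\exp\left(6u(\beta_t/\Gamma)^{1+\epsilon}\right).
\]
Therefore
\[
M_t=\exp\Big(\frac{\Phi_{t+1}-\Phi_1}{\Gamma}-6u\sum_{\tau\le t}(\beta_\tau/\Gamma)^{1+\epsilon}\Big),\qquad0\le t\le T,
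\]
is a nonnegative supermartingale for $(\Gf_t)$ with $M_0=1$. By H\"older's inequality, Lemma~\ref{lem:pot} and the definition of $\Gamma$,
\[
u\sum_{\tau\le T}(\beta_\tau/\Gamma)^{1+\epsilon}\le u\,\Gamma^{-(1+\epsilon)}\,T^{\frac{1-\epsilon}2}H_T^{\frac{1+\epsilon}2}=\iota .
\]
Ville's inequality with $a=\iota$ shows that, with probability at least $1-e^{-\iota}$, we have $\Phi_{t+1}\le\Phi_1+7\iota\Gamma$ for all $0\le t\le T$. Since $\Phi_1^2\le\lambda S^2+\Gamma^2+2U^2H_T$ and $\iota\ge1$, on this event
\[
D_{t+1}\le\Phi_{t+1}^2\le2\Phi_1^2+98\,\iota^2\Gamma^2\le100\,\iota^2\Gamma^2+2\lambda S^2+4U^2H_T .
\]
This proves Theorem~\ref{thm:1}.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

\begin{lem}\label{lem:reg}
If $\bt_*\in\Cr_t$ and $\gamma_t\le\bar\gamma$ for all $t\le n$, then $\sum_{t\le n}\left(\mu(\tilde\x_t^\top\bt_*)-\mu_t\right)\le2L\sqrt{\bar\gamma\,nH_n}$.
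\end{lem}
\begin{proof}
The choice of $(\x_t,\tilde\bt_t)$ gives $\tilde\x_t^\top\bt_*\le\x_t^\top\tilde\bt_t$. As $\mu$ is increasing and both $\tilde\bt_t$ and $\bt_*$ lie in $\Cr_t$,
\[
0\le(\tilde\x_t-\x_t)^\top\bt_*\le\x_t^\top(\tilde\bt_t-\bt_*)\le2\sqrt{\bar\gamma}\,\beta_t .
\]
Apply the Lipschitz bound on $\mu$ and sum over $t$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pot}, $\sum_{t\le n}\beta_t\le\sqrt{nH_n}$.
\end{proof}

On the event of Theorem~\ref{thm:1}, Lemma~\ref{lem:reg} gives
\[
R(T)\le2L\sqrt{\gamma TH_T}\le30L\,u^{\frac1{1+\epsilon}}\iota^{\frac{\epsilon}{1+\epsilon}}H_T\,T^{\frac1{1+\epsilon}}+3LS\sqrt{\lambda H_TT}+7LUH_T\sqrt T .
\]
Theorem~\ref{thm:2} follows from $H_T=O(d\log T)$, $\iota=O(\log T)$ and $\sqrt T\le T^{\frac1{1+\epsilon}}$.\qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

We have $\bt_*\in\Cr_1$ because $D_1\le\lambda S^2$. Let $X_t=w_t-\mu_t$, the median of $\eta_t^1,\dots,\eta_t^r$. We use two properties of $X_t$.

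First, it is bounded with high probability. Given $\Gf_{t-1}$, each event $|\eta_t^i|>C$ has probability at most $1/4$ by Markov's inequality, and $|X_t|>C$ requires at least $r/2$ of these events. A sum of $r$ independent indicators exceeds its mean by $s>0$ or more with probability at most $e^{-2s^2/r}$ \citep{Hoeffding}. Hence $\Pr\{|X_t|>C\}\le e^{-r/8}\le\delta/T$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:bounded}
|X_t|\le C\qquad\text{for all }t\le T_0 .
\end{equation}

Second, $X_t$ is symmetric given $\Gf_{t-1}$, because the median is an odd function of the sample. So is $Z_t=\kappa\alpha_tX_t/C^2$. As in \citet{Pena}, this gives
\[
\E_t\left[e^{Z_t-Z_t^2/2}\right]=\E_t\left[\cosh(Z_t)\,e^{-Z_t^2/2}\right]\le1 .
\]
Apply Ville's inequality to $\exp\sum_{\tau\le t}(Z_\tau-Z_\tau^2/2)$ with $a=\iota$, and multiply the resulting bound on the sum by $2C^2/\kappa$. With probability at least $1-\delta$,
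\begin{equation}\label{eq:selfnorm}
\sum_{\tau\le t}\left(2\alpha_\tau X_\tau-\kappa\alpha_\tau^2\frac{X_\tau^2}{C^2}\right)\le\frac{2C^2\iota}{\kappa}\qquad\text{for all }t\le T_0 .
\end{equation}

Suppose that \eqref{eq:bounded} and \eqref{eq:selfnorm} both hold. Then $X_\tau^2/C^2\le1$ and $g_\tau^2\le(2U+C)^2\le8U^2+2C^2$. Summing Lemma~\ref{lem:ons} and using Lemma~\ref{lem:pot}, we obtain
\[
D_{t+1}\le D_1+\sum_{\tau\le t}\left(2\alpha_\tau X_\tau-\kappa\alpha_\tau^2\right)+(8U^2+2C^2)\sum_{\tau\le t}b_\tau^2\le\lambda S^2+\frac{2C^2\iota}{\kappa}+(4U^2+C^2)H_t .
\]
For $t\ge1$ this is at most $\gamma_{t+1}$, since $\rho\ge C\iota$ and $\iota\ge1$.\qed

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

Each round consists of $r$ plays, and each of the fewer than $r$ remaining plays has regret at most $2U$. The sequence $\gamma_t$ is nondecreasing, so on the event of Theorem~\ref{thm:3}, Lemma~\ref{lem:reg} gives
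\begin{equation}\label{eq:regmm}
R(T)\le2Lr\sqrt{\gamma_{T_0+1}T_0H_{T_0}}+2Ur .
\end{equation}
Both $r$ and $\rho$ are $O(\log T)$, so $\gamma_{T_0+1}T_0H_{T_0}=O\big(d^2(\log T)^3\,T_0^{\frac2{1+\epsilon}}\big)$. Finally, $rT_0^{\frac1{1+\epsilon}}\le r^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}$, and \eqref{eq:regmm} yields the stated bound.\qed

\end{document}
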